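# The Trade-Off Between Overlap and Rule Count in Fuzzy Graph Covers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph cover of a function on $[0,1]^n$ is a set of box-shaped fuzzy rules, each accurate wherever it fires. Its overlap is the largest number of rules that fire at one input. We bound the cost of limiting overlap when $n$ is fixed and the number $m$ of rules grows. For $1+1/n\le E\le n/4$, every $m$-rule cover refines to one with $O(m^E)$ rules and overlap at most $6n^3(E/(E-1))^n$. This overlap is optimal up to a factor polynomial in $n$, even if the error may grow by a fixed factor less than 2. Under the same error condition, the overlap $2^n$ in Kosko's approximation theorem gives the worst-case exponent $2+O((\log n)/n)$, and disjoint rules cost $\Theta(m^{(n+1)/2})$ in the worst case. For every fixed error factor, an exponent that stays bounded in $n$ requires overlap exponential in $n$.**

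## I. Overlap as the Cost of a Fuzzy Covering

A fuzzy covering has two costs. The number of patches sets how many rules the system stores. The overlap of the patches sets how many rules it fires at once.

Kosko [8] proved that additive fuzzy systems are universal approximators by covering the domain with small open cubes. Each input lies in at most $2^n$ cubes, and each rule that fires has a centroid close to the function value. He also observed that bivalent rules with no overlap suffice.

How far can we lower the number $2^n$? A staggered brick pattern lowers it to $n+1$, and Lebesgue's covering theorem shows that small open cubes can do no better. But an economical cover of a given function may use long thin patches that cross one another. So we ask what an overlap limit costs relative to such a cover.

Suppose $m$ patches cover a graph, and we must cover it again so that at most $q$ rules fire at once. Let the error grow by at most a fixed factor $\lambda<2$. We prove that the worst-case rule count has the following exponent in $m$.

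| Overlap $q$ | Exponent |
|---|---|
| $1$ | exactly $(n+1)/2$ |
| polynomial in $n$ | $\Omega(n/\log n)$ |
| superpolynomial but subexponential | $(1+o(1))\,n/\ln q$ |
| $\gamma^n$ for fixed $\gamma>1$ | $\gamma/(\gamma-1)+O((\log n)/n)$ |

So $2^n$ is, up to polynomial factors, just the overlap that guarantees a quadratic rule count. We also show that a bounded exponent needs exponential overlap for every fixed $\lambda$. The lower bounds concern graph covers. They do not apply to systems whose tuned weights make inaccurate rules cancel.

Castro [3] extended universal approximation to other inference schemes. Moser [9] showed that Sugeno systems with boundedly many rules are nowhere dense. The closest results on overlap come from geometry. Multilevel segment trees [5] split $m$ boxes into $O(m\log^n m)$ boxes with overlap $O(\log^n m)$. Trees of constant height, as in [2], give overlap about $4^n$ at quadratic size. The partition of Overmars and Yap [11] yields our upper bound for $q=1$. Abo Khamis *et al.* [1] found the exponent $n/2$ for resolution proofs that boxes cover a cube. Pabbaraju [12] proved optimal certificate gaps for unambiguous DNFs, the Boolean analog of disjoint rules. We know of no earlier lower bounds for the trade-off above.

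## II. Additive Systems and Graph Covers

Let $X=[0,1]^n$ with $n\ge2$. A *box* is a product of $n$ subintervals of $[0,1]$, called its *sides*. A side may be a single point. "Open" means open relative to $X$.

Let the boxes $A_1,\dots,A_m$ cover $X$. Rule $j$ has an if-part set $\alpha_j$ that is positive exactly on $A_j$. Its then-part set has area $V_j>0$ and centroid $c_j$. With weights $w_j>0$ the additive system computes

$$F(x)=\frac{\sum_j w_j\alpha_j(x)V_jc_j}{\sum_j w_j\alpha_j(x)V_j}.\tag{1}$$

The rules form an *$\varepsilon$-cover* of $f:X\to\mathbb R$ if

$$|f(x)-c_j|\le\varepsilon\qquad\text{for all }j\text{ and all }x\in A_j.\tag{2}$$

This is the property on which the proof in [8] rests. It holds if and only if $|F-f|\le\varepsilon$ for every choice of positive weights. One direction holds because (1) is a convex sum. For the other, let one weight tend to infinity.

The cover is *open* if its boxes are open. Then the if-part sets can be products of continuous trapezoids. The *overlap* is the largest number of boxes that share a point.

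Fix $\lambda\ge1$. Define $\theta(n,q,\lambda)$ as the infimum of the exponents $E$ with this property: every continuous $f$ with an open $\varepsilon$-cover of $m$ rules has a $\lambda\varepsilon$-cover with $O(m^E)$ rules and overlap at most $q$. Constants in rule counts may depend on $n,q,\lambda,E$ but not on $m,f,\varepsilon$. They can be very large.

Throughout we write $|u|=\sum_i u_i$ and $[n]=\{1,\dots,n\}$. For $E>1$ we put

$$\beta=\frac{E}{E-1},\qquad r=2n^3.$$

An interval *crosses* a set if it contains some but not all of its points. To *cut* an interval at $k$ points is to split it into those points and the intervals that remain. This gives at most $2k+1$ pieces.

## III. Thinning a Graph Cover

We first sort the parts of a cover into types by their resolution on each axis. Then we let one partition serve many types.

**Theorem 1:** Let $E\ge1+1/n$. Every cover of $X$ by $m$ boxes has a refinement that covers $X$ with $O(m^E)$ boxes and overlap at most $6n^3\beta^n$. The new boxes can be open if the given boxes are open. Hence $\theta(n,q,\lambda)\le E$ for all $q\ge6n^3\beta^n$ and $\lambda\ge1$.

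*Proof:* Put $b=\lceil m^{1/r}\rceil$. We build a multilevel segment tree. A node of rank $i$ consists of

- a box $J_1\times\dots\times J_i$ in $[0,1]^i$;
- a *type* $u\in\mathbb Z_{\ge0}^i$ with $|u|\le r-1$;
- a list of at most $b^{r-|u|}$ given boxes whose first $i$ sides contain $J_1,\dots,J_i$.

The root has rank 0 and lists all the boxes.

Take a node of rank $i-1$ and put $s=r-|u|$. Sort the at most $2b^s$ endpoints of the $i$th sides on its list, with multiplicity. For $0\le j\le s-1$, mark every $b^{s-j-1}$th endpoint and cut $[0,1]$ at the marks. This gives nested partitions $P_j$, where $P_j$ uses at most $2b^{j+1}$ marks. Fewer than $b^{s-j-1}$ listed sides cross any piece of $P_j$. In particular, none crosses a piece of $P_{s-1}$.

Each piece $J$ of $P_j$ defines a child with $J_i=J$ and $u_i=j$. The child keeps the listed boxes whose $i$th side contains $J$ and, if $j\ge1$, crosses the piece of $P_{j-1}$ that contains $J$. There are at most $b^{s-j}$ such boxes, as required.

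The nodes of rank $i$ and a given type partition $[0,1]^i$. If $x$ lies in a given box $A$, then $x$ lies in a node of rank $n$ that lists $A$. To find that node, take at each step the least $j$ for which the piece of $P_j$ around $x_i$ lies in the side of $A$.

Next fix $d\in\mathbb Z_{\ge0}^n$. We build one partition of $X$ that refines the node partitions of all types $u\le d$, where the order is coordinatewise. Suppose this is done for the first $i-1$ axes. Each cell lies in one node of each relevant type, and so in at most $r^n$ relevant nodes. Above this cell, cut axis $i$ at all the marks that these nodes use for $j\le d_i$. That gives at most $5r^nb^{d_i+1}$ pieces. After $n$ steps there are $O(b^{|d|+n})$ cells.

Keep the cells that lie inside a given box, and call them the *layer* of $d$. A set of layers covers $X$ if each type satisfies $u\le d$ for one of them.

Put $D=\lfloor Er\rfloor-n\ge r$. Choose $d$ uniformly subject to $|d|=D$. Its layer has $O(b^{Er})=O(m^E)$ cells. Since $(E-1)r\ge2n^2$, each type $u$ obeys

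$$\Pr(u\le d)=\frac{\binom{D-|u|+n-1}{n-1}}{\binom{D+n-1}{n-1}}\ge\Big(1-\frac r{Er-n}\Big)^n\ge\beta^{-n}\Big(1-\frac1{2n}\Big)^n\ge\frac1{2\beta^n}.$$

There are at most $r^n$ types. So $t=\lceil2n\beta^n\ln r\rceil$ independent choices of $d$ serve all types with positive probability. These layers cover $X$ with overlap at most $t\le4n^2\beta^n$.

Now suppose the given boxes are open. By compactness we can shrink them to closed boxes that still cover $X$. For some $\eta_0>0$ their sup-norm $\eta_0$-neighborhoods in $X$ stay inside the original boxes. Apply the construction to the closed boxes.

Let $\pi:\mathbb R^n\to X$ be the nearest-point map. Following a classical device [10], replace each resulting box $B$ with the open boxes

$$X\cap\big(\operatorname{int}\pi^{-1}(B)+j\eta\mathbf 1\big),\qquad j=0,\dots,n,$$

where $\mathbf 1=(1,\dots,1)$. Take $n\eta>0$ smaller than $\eta_0$ and than every gap between distinct endpoints. Each new box then lies in an original box. Each coordinate of $x-j\eta\mathbf 1$ equals an endpoint for at most one $j$. So some $j$ avoids endpoints on all axes, and $x$ is covered. The overlap is at most $(n+1)t\le6n^3\beta^n$.

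Finally give each new box the centroid of an original box that contains it. Then (2) still holds. $\square$

The proof uses only the boxes, so it also works for vector outputs. The tree alone has one partition for each of its $\binom{n+r-1}{n}$ types. The choice $r=n$ would give quadratic size and overlap about $4^n$. The random layers lower the base from 4 to 2.

## IV. Covers That Resist Thinning

We now show that the base $\beta$ is optimal. Two lemmas reduce the problem to a finite one.

Let $T\subset[0,1]$ be finite. A *run* is a set of consecutive points of $T$. Suppose $m$ products of runs cover the grid $T^n$, some colored red and the rest blue. A grid point is *positive* if it lies in no blue product. It is *negative* if it lies in no red product.

**Lemma 1:** Some continuous $f$ has an open $\frac12$-cover with $m$ rules, equals $1$ at positive points, and equals $-1$ at negative points. So if $\lambda<2$, no box of a $\frac\lambda2$-cover of $f$ contains both a positive and a negative point.

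*Proof:* Cover $[0,1]$ with open intervals $U_t\ni t$, one for each $t\in T$, whose closures contain no other point of $T$. Thicken each run to the union of its intervals $U_t$. The products become open boxes that cover $X$. Let $\mathcal R$ and $\mathcal B$ be the red and blue unions. For small $\delta>0$ the function

$$f(x)=\min\{1,\operatorname{dist}(x,\mathcal B)/\delta\}-\min\{1,\operatorname{dist}(x,\mathcal R)/\delta\}$$

has the stated values. It lies in $[0,1]$ on $\mathcal R$ and in $[-1,0]$ on $\mathcal B$. Use the centroids $\pm\frac12$. $\square$

The next lemma repeats a finite pattern at many scales, in the spirit of lifting arguments [13]. Let $W=\Sigma_1\times\dots\times\Sigma_L$ be a set of words over finite alphabets. Place the strings

$$(\rho_1,\sigma_1,\dots,\rho_L,\sigma_L),\qquad\rho\in[M]^L,\ \sigma\in W,$$

in $[0,1]$ in lexicographic order. Call this set $T_M$. The point shown has *address* $\rho$ and *word* $\sigma$. A condition on the first $d_i$ letters of word $i$, for $i\in[n]$, defines a union of at most $|W|^nM^{|d|}$ products of runs in $T_M^n$.

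One address on each axis picks out a *copy* of $W^n$ in $X$. A box meets this copy in a product set. Its *depth* $d_i$ on axis $i$ is the least number of initial letters that decide membership in its $i$th side.

**Lemma 2:** Let $D\ge0$ be an integer. Given fewer than $M^{D+1}/(2L+2)^n$ boxes, there is a copy of $W^n$ on which each box has $|d|\le D$.

*Proof:* Choose the $n$ addresses independently and uniformly. Suppose a side has depth $j\ge1$. Then it separates two words that share their first $j-1$ letters. So it crosses a run of the form "all strings that begin with $(\rho_1,\sigma_1,\dots,\sigma_{j-1},\rho_j)$," where $\rho$ is the chosen address.

An interval crosses at most two runs of this form, and each run determines $\rho_1,\dots,\rho_j$. So depth $j$ has probability at most $2M^{-j}$. A given depth vector with $|d|>D$ thus has probability at most $2^nM^{-D-1}$. Sum over the at most $(L+1)^n$ vectors and over the boxes. $\square$

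**Theorem 2:** Let $1\le\lambda<2$ and $1+1/n\le E\le n/4$. If $q<\beta^n/(24n^4)$, then $\theta(n,q,\lambda)>E$.

*Proof:* The hypothesis forces $n\ge5$. Put $L=r/2$, $Q=nL+1$, and $D=\lfloor Er\rfloor$.

*The function.* Word $i$ has bits $z_{i1},\dots,z_{iL}$, one in each letter. Its last letter also holds a row $(\phi_{ij})_{j\ne i}\in\mathbb Z_Q^{n-1}$. Its *height* $h_i$ is the position of its last bit equal to 1, or 0 if there is none.

A *pattern* is a vector $l\in\{0,\dots,L\}^n$ with $|l|=r$. Let $k(l)$ count its nonzero entries. Each pattern gives the red condition

$$z_{i,l_i}=1\quad\text{whenever }l_i>0.$$

Each blue condition says that one specified equation fails in the following system of Tseitin type [14] over $\mathbb Z_Q$:

$$\phi_{ij}+\phi_{ji}=0\quad(i\ne j),\tag{3}$$

$$\sum_{j\ne i}\phi_{ij}=h_i-r\,1_{\{i=1\}}\quad(i\in[n]).\tag{4}$$

If all the equations hold, then summing (4) gives $|h|\equiv r$ and so $|h|=r$. The point then meets the red condition for $l=h$. So the conditions cover the grid.

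Each condition reads at most $r$ initial letters in all. They therefore give $m=O(M^r)$ products of runs. Let $f$ be the function of Lemma 1. The positive points are the solutions of (3) and (4). Every point with $|h|<r$ is negative.

*The boxes of a small cover.* Suppose $f$ has a $\frac\lambda2$-cover with overlap at most $q$ and fewer than $M^{D+1}/(2L+2)^n$ boxes. Work in the copy of $W^n$ from Lemma 2. Let $B$ be a box that contains a positive point, and let $d$ be its depth vector.

All positive points of $B$ have the same height vector $l(B)$. For otherwise we could take two of them and select the word of smaller height on each axis. That gives a point of $B$ with $|h|<r$, against Lemma 1.

Also $d\ge l(B)$. For if $d_i<l_i(B)$, we could clear the last 1 in word $i$ of a positive point and stay in $B$. That too gives $|h|<r$.

*A random input.* Fix $p\in(0,1)$. Form a random point $x$ as follows. Set its bits to 1 independently with probability $p$. Pick $v\in[n]$ uniformly and independently. Then pick $\phi$ uniformly subject to (3) and to the equations (4) with $i\ne v$.

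For each pattern $l$ form a random positive point $y^l$. In word $i$ the bits before position $l_i$ are independent and equal 1 with probability $p$. Bit $l_i$ equals 1 if $l_i>0$, and all later bits equal 0. Pick $\phi$ uniformly subject to (3) and (4). Since $|l|=r$, any one equation in (4) follows from the other equations.

We claim that each box $B$ with $l(B)=l$ obeys

$$\Pr(x\in B)\ge\tfrac12\,p^{k(l)}(1-p)^{(E-1)r}\,\Pr(y^l\in B).\tag{5}$$

Let $S=\{i:d_i=L\}$. Membership in $B$ depends on row $i$ of $\phi$ only if $i\in S$, and $|S|\le D/L\le n/2$. Let $G$ be the event that $x$ meets the red condition for $l$, that $z_{ij}=0$ for $l_i<j\le d_i$, and that $v\notin S$. Then

$$\Pr(G)=p^{k(l)}(1-p)^{|d|-r}\Big(1-\frac{|S|}n\Big)\ge\tfrac12\,p^{k(l)}(1-p)^{(E-1)r}.$$

Given $G$, the bits of $x$ up to depth $d$ have the same law as those of $y^l$. Also $h_i=l_i$ for $i\in S$.

Now fix all the bits and $v\notin S$. Any rows indexed by $S$ that satisfy the equations within $S$ extend to a solution of all equations except (4) at $v$. Indeed (3) fixes the remaining entries that involve $S$, and $\phi_{iv}$ is free to satisfy (4) at each $i\notin S\cup\{v\}$. Restriction to $S$ is thus an affine surjection between cosets of finite groups. So the rows indexed by $S$ are uniform on the solutions of the equations within $S$.

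The same holds for $y^l$. Hence $\Pr(x\in B\mid G)=\Pr(y^l\in B)$, which proves (5).

The boxes with $l(B)=l$ cover every value of $y^l$. At most $q$ boxes contain $x$. So summing (5) gives

$$q\ge\tfrac12(1-p)^{(E-1)r}\sum_l p^{k(l)}.\tag{6}$$

*The count.* Let $k=\lfloor(n+1)/E\rfloor$. Then $4\le k\le n$, and $k$ is a mode of the binomial law with parameters $n$ and $1/E$. So

$$\binom nk(E-1)^{-k}\ge\frac{\beta^n}{n+1}.\tag{7}$$

There are $\binom{r-1}{k-1}=\frac kr\binom rk$ ways to write $r$ as an ordered sum of $k$ positive integers. A given term exceeds $L$ in $\binom{L-1}{k-1}\le2^{1-k}\binom{r-1}{k-1}$ of them. Since $k2^{1-k}\le\frac12$, at least $\frac k{2r}\binom nk\binom rk$ patterns have $k(l)=k$.

Take $p=k/((E-1)r)\le1/(2n)$. Then

$$(1-p)^{(E-1)r}\ge e^{-k-kp}\ge e^{-k-1/2},\qquad\binom rk\ge\Big(1-\frac{k^2}{2r}\Big)\frac{r^k}{k!}\ge0.95\,\frac{r^k}{k!}.$$

With $k!\le e\sqrt k\,(k/e)^k$ these give

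$$\binom rk p^k(1-p)^{(E-1)r}\ge\frac{(E-1)^{-k}}{5\sqrt k}.$$

Now (6) and (7) imply

$$q\ge\frac{\sqrt k}{20r}\cdot\frac{\beta^n}{n+1}\ge\frac{\beta^n}{24n^4}.$$

This contradicts the hypothesis. So every $\frac\lambda2$-cover with overlap at most $q$ has $\Omega(M^{D+1})$ rules, while $m=O(M^r)$. Let $M\to\infty$ to get $\theta\ge(D+1)/r>E$. $\square$

**Corollary:** Fix $1\le\lambda<2$ and let $n\to\infty$.

1. If $q=\lfloor\gamma^n\rfloor$ for fixed $\gamma>1$, then $\theta=\gamma/(\gamma-1)+O((\log n)/n)$.
2. If $\ln q/\ln n\to\infty$ and $\ln q=o(n)$, then $\theta=(1+o(1))\,n/\ln q$.
3. If $q$ is at most a fixed power of $n$, then $\theta=\Omega(n/\log n)$.

*Proof:* We have $E=1/(1-\beta^{-1})$. For the lower bounds use Theorem 2 with $\beta^n=25n^4q$. For the upper bounds in 1 and 2 use Theorem 1 with $\beta^n=q/(6n^3)$. In both cases $\ln\beta=(\ln q+O(\log n))/n$, and $E$ lies in the allowed range for large $n$. $\square$

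The rate $\ln\beta$ equals the capacity of the additive exponential noise channel with signal mean 1 and noise mean $E-1$ [15]. This analogy suggested that the two bounds should meet. The proofs do not use it.

## V. Covers With Larger Errors

The proof of Theorem 2 fails at $\lambda=2$, since the constant 0 then approximates $f$ well enough. A different function shows that no fixed loss of accuracy removes the need for exponential overlap. The proof adapts a comparison of measures used for AND-OR formulas [6], [7].

**Theorem 3:** Let $\lambda\ge1$ and $E\ge1$. Put $a=\lceil32E\rceil$ and $k=\lfloor n/a^2\rfloor$. If $1\le q<2^k$, then $\theta(n,q,\lambda)>E$.

*Proof:* We may take $n=ka^2$. For $f$ can ignore the other inputs, and a cover restricts to a slice.

Use $T_M$ with $L=1$ and $W=\{0,1\}$. Let $g:[0,1]\to[0,1]$ interpolate the $2M$ alternating bits linearly and be constant beyond the outer points. Arrange the inputs in $ka$ rows of length $a$. Take the minimum of $g(x_i)$ in each row, and let $f(x)$ be the $k$th largest of these minima.

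Fix $\varepsilon=1/s$ with an integer $s>2\lambda$. The sets $\{|f-c|<\varepsilon\}$ with $c\in\{0,\varepsilon,\dots,1\}$ cover $X$. A point lies in such a set exactly when some $k$ rows have all entries $g>c-\varepsilon$ and some $ka-k+1$ rows each have an entry $g<c+\varepsilon$. Each choice of these rows and entries constrains at most $2ka$ inputs. It confines each of them to a union of at most $2M$ open intervals. So $f$ has an open $\varepsilon$-cover with $m=O(M^{2ka})$ rules.

Put $D=\lfloor2Eka\rfloor$. Suppose a $\lambda\varepsilon$-cover has overlap at most $q$ and fewer than $M^{D+1}/4^n$ boxes. By Lemma 2 its boxes meet some copy of $\{0,1\}^n$ in subcubes with at most $D$ fixed bits. Since $2\lambda\varepsilon<1$, no box contains both a point with $f=0$ and a point with $f=1$.

Let $\mu_j$ be the uniform law on rows with exactly $j$ zeros. For a set $S$ of $k$ rows, let $\nu_S$ be the product law that uses $\mu_0$ on $S$ and $\mu_1$ elsewhere. Then $f=1$ on the support of $\nu_S$. A box meets this support for at most one $S$. For otherwise we could mix rows to get a point in the box with fewer than $k$ rows of all ones.

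Let $R$ be a subcube of one row with $t$ fixed bits. Then

$$\mu_0(R)+\mu_2(R)\ge2(1-t/a)\,\mu_1(R).\tag{8}$$

To check this we may assume $\mu_1(R)>0$. If no bit is fixed to 0, then $\mu_0(R)=1$ and $\mu_2(R)=(1-\frac t{a-1})\mu_1(R)$. If one bit is fixed to 0, then $\mu_2(R)=2\frac{a-t}{a-1}\mu_1(R)$. Both cases give (8).

Put $p=4/a$ and $\mu=p\mu_0+(1-2p)\mu_1+p\mu_2$. By (8),

$$\mu(R)\ge(1-2pt/a)\,\mu_1(R)\ge4^{-2pt/a}\mu_1(R).$$

Use this on the rows outside $S$, and use $\mu\ge p\mu_0$ on $S$. Since $2pD/a\le k/2$, each box $B$ obeys $\mu^{\otimes ka}(B)\ge(p/2)^k\nu_S(B)$. Sum over $S$ and over the boxes that meet the support of $\nu_S$:

$$q\ge\binom{ka}k\Big(\frac2a\Big)^k\ge2^k.$$

This is a contradiction. So $\theta\ge(D+1)/(2ka)>E$. $\square$

## VI. Bivalent Rule Bases

Overlap 1 gives a bivalent expert system whose rules partition $X$. Here we can find the rule count up to a constant factor.

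**Theorem 4:** Fix $n\ge2$ and $1\le\lambda<2$. Every $\varepsilon$-cover with $m$ rules refines to an $\varepsilon$-cover with $O(m^{(n+1)/2})$ disjoint boxes. For every large $m$, some continuous $f$ has an open $\frac12$-cover with at most $m$ rules, yet every $\frac\lambda2$-cover of $f$ by disjoint boxes has $\Omega(m^{(n+1)/2})$ rules.

*Proof:* The upper bound uses the partition of [11]. Put $b=\lceil\sqrt m\rceil$. Call a box *active* on axis $i$ in a cell if it meets the cell and its $i$th side crosses that of the cell.

Process the axes in order. On axis $i$ cut each cell at every $b$th of the $2m$ sorted endpoints. Also cut it at both endpoints on axis $i$ of each box that is active on an earlier axis. In each resulting cell, fewer than $b$ boxes are active on any processed axis, and no box is active on two of them. So each step splits a cell into at most $5nb$ pieces.

Take a final cell that lies in no single box. The boxes that meet it do so in slabs. The slabs of some one axis must cover the cell. For otherwise we could pick a missed coordinate on each axis and get an uncovered point. Cut the cell at the endpoints of those slabs. This gives at most $5b$ pieces, each inside one box. The total is at most $5b(5nb)^n$.

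For the lower bound let $T$ consist of $M$ consecutive blocks. Each block has points labeled $1,\dots,n-1$, followed by $M$ pairs of points labeled $(+,-)$. The red condition is that some coordinate has label $+$. The blue condition is that some coordinate has label $-$ or that two coordinates have the same numeric label. By the pigeonhole principle these conditions cover $T^n$. They take $O(M^2)$ products of runs. Let $f$ be the function of Lemma 1.

Take a $\frac\lambda2$-cover of $f$ by $N$ disjoint boxes. Let $U$ be the union of those boxes that contain a positive point. Then $U$ contains no negative point.

On each axis choose one block and one $(+,-)$ pair in it. For a proper subset $S$ of $[n]$, form a random point $y^S$ in the chosen blocks. Give the coordinates in $S$ uniformly random distinct numeric labels, as in pigeonhole lower bounds [4]. Put the other coordinates at the chosen $+$ points. Form $z^S$ from $y^S$ by moving each $+$ coordinate to label 1 in its block. Then $y^S$ is positive and $z^S$ is negative. Define the additive set function

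$$\Lambda(B)=\sum_{S\subsetneq[n]}(-1)^{|S|}\big(\Pr(y^S\in B)-\Pr(z^S\in B)\big).$$

We have $\Lambda(U)=-(-1)^n\ne0$. So some box $B\subset U$ of the cover has $\Lambda(B)\ne0$.

Each side of $B$ crosses its chosen block. For suppose side $i$ does not. Then the terms for $S$ and $S\cup\{i\}$ cancel when $i\notin S$ and $|S|\le n-2$, and the term for $[n]\setminus\{i\}$ is zero.

Also $B$ contains some value of some $y^S$. It does not contain the negative point that results when each $+$ moves to its partner $-$. So some side of $B$ crosses its chosen pair.

Now choose the blocks and pairs uniformly and independently on the axes. A side crosses at most two blocks and at most two pairs. So a fixed box has both properties with probability at most $n(2/M)^{n-1}(2/M^2)$. Some box always has both. Hence $N\ge M^{n+1}/(n2^n)$. Take $M$ of order $\sqrt m$. $\square$

## VII. Conclusion

Universal approximation needs little or no overlap, but economical graph covers can need a great deal. Suppose the error may grow by a fixed factor less than 2. Then for fixed $E>1$ and large $n$, the overlap that guarantees $O(m^E)$ rules is $(E/(E-1))^n$ up to polynomial factors. Lowering the base of Kosko's $2^n$ raises the limiting exponent above 2. Removing overlap raises the exponent to $(n+1)/2$.

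For error factors of 2 or more the required overlap is still exponential in $n$. Theorems 1 and 3 leave its base undetermined.

## References

[1] M. Abo Khamis, H. Q. Ngo, C. Ré, and A. Rudra, "Joins via geometric resolutions: Worst-case and beyond," *ACM Trans. Database Syst.*, vol. 41, no. 4, 2016.

[2] J. L. Bentley and H. A. Maurer, "Efficient worst-case data structures for range searching," *Acta Inform.*, vol. 13, pp. 155–168, 1980.

[3] J. L. Castro, "Fuzzy logic controllers are universal approximators," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, pp. 629–635, 1995.

[4] S. Dantchev, B. Martin, and M. Rhodes, "Tight rank lower bounds for the Sherali–Adams proof system," *Theoret. Comput. Sci.*, vol. 410, pp. 2054–2063, 2009.

[5] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed. Berlin: Springer, 2008.

[6] M. Göös and T. S. Jayram, "A composition theorem for conical juntas," in *Proc. Computational Complexity Conf.*, 2016.

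[7] R. Jain and H. Klauck, "The partition bound for classical communication complexity and query complexity," in *Proc. IEEE Conf. Computational Complexity*, 2010.

[8] B. Kosko, "Fuzzy systems as universal approximators," *IEEE Trans. Comput.*, vol. 43, no. 11, pp. 1329–1333, 1994.

[9] B. Moser, "Sugeno controllers with a bounded number of rules are nowhere dense," *Fuzzy Sets Syst.*, vol. 104, pp. 269–277, 1999.

[10] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, pp. 619–622, 1965.

[11] M. H. Overmars and C.-K. Yap, "New upper bounds in Klee's measure problem," *SIAM J. Comput.*, vol. 20, pp. 1034–1045, 1991.

[12] C. Pabbaraju, "Optimal unambiguous DNFs and Alon-Saks-Seymour," arXiv:2608.02533, 2026.

[13] R. Raz and P. McKenzie, "Separation of the monotone NC hierarchy," *Combinatorica*, vol. 19, pp. 403–435, 1999.

[14] G. S. Tseitin, "On the complexity of derivation in propositional calculus," in *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

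[15] S. Verdú, "The exponential distribution in information theory," *Probl. Inform. Transm.*, vol. 32, pp. 86–95, 1996.
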